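# Bayesian Agreement with $o(1/\varepsilon^2)$ Bits for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian agents with a common prior hold private signals and want their predictions of a bounded target to agree within $\varepsilon$. Aaronson (2005) showed that $O(1/\varepsilon^2)$ bits of communication suffice, and asked whether some instance forces every protocol to use $\Omega(1/\varepsilon^2)$ bits, or at least $\Omega(1/\varepsilon)$ bits. We show that no instance forces $\Omega(1/\varepsilon^2)$ bits: for every prior, a deterministic protocol reaches agreement with $O\big(\varepsilon^{-2}\log\log(1/\varepsilon)/\log^2(1/\varepsilon)\big)$ bits. We also give a randomized protocol that uses $(1+I)^{2/3}\varepsilon^{-2/3-o(1)}$ bits, where $I$ is the mutual information between the signals. This rules out $\Omega(1/\varepsilon)$ as well when the signals are conditionally independent given a state of bounded entropy. Both protocols use a sequence of zero-sum games to find short transcripts after which the agents agree, even though they may have learned very little about the target.

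## 1 Introduction

Predictions are often made by several parties who observe different features of the same instance. A model may read a medical scan while a physician examines the patient, and neither can hand its observations to the other. They can still talk, and a minimal goal for the conversation is that they end up with nearly the same prediction. The theorem of Aumann (1976) says that Bayesians with a common prior must agree once their predictions are common knowledge. It does not say how long the conversation has to be.

Aaronson (2005) gave a quantitative answer. For every prior and every target with values in $[0,1]$, the agents can agree within $\varepsilon$ with probability $1-\delta$ after $O(1/(\delta\varepsilon^2))$ bits, regardless of the size of their signals. His proof follows the prediction of an outside observer who hears the conversation. While the agents disagree by $\varepsilon$, a short message can move this prediction by about $\varepsilon$. A bounded martingale can make only about $1/\varepsilon^2$ such moves.

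Aaronson also showed that the protocol in which the agents repeatedly announce their predictions can nearly attain this bound. For arbitrary protocols, his lower bound is only $\Omega(\log(1/\varepsilon))$. He asked whether there is an instance on which every protocol needs $\Omega(1/\varepsilon^2)$ bits, or $\Omega(1/\varepsilon)$ bits, for $\delta=1/2$.

The difficulty in improving the upper bound is that agreement is not preserved by further communication. A message that reveals Alice's prediction changes Bob's, and revealing Bob's new prediction changes Alice's. The martingale argument waits until this process exhausts the variance of the target. To finish sooner, one has to find messages whose effects on the two predictions are consistent with each other.

### 1.1 Our Contribution

We show that the quadratic bound is not tight, without any assumption on the prior.

**Three ways to pay for a message (Theorem 3.2).** We build protocols from short steps. A step can be charged to the variance that it explains, as in Aaronson's proof. It can also be charged to its probability of ending in agreement, or to the mutual information between the signals that it consumes. All three budgets are bounded. In particular, an attempt to agree is useful even if it usually fails, and we need no control over the posterior that a failure leaves behind.

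**Agreement via zero-sum games (Theorem 3.5).** Suppose that neither agent, by reweighting its own signal, can move the mean of the target by more than $t$, upward for Alice and downward for Bob. We show that some two-bit transcript of probability at least $2^{-L}$ leaves expected disagreement $O(t/L)$. It is found by letting Alice maximize the mean and Bob minimize it, while the freedom to reweight is gradually transferred from Bob to Alice. The signals may be arbitrarily correlated.

**Applications: faster protocols (Theorems 4.1 and 4.3).** For every prior, we obtain a deterministic protocol with
$$
O\!\left(\frac{\log\log(1/\varepsilon)}{\varepsilon^2\log^2(1/\varepsilon)}\right)
$$
bits. This answers the $\Omega(1/\varepsilon^2)$ question in the negative. To our knowledge, it is the first improvement in the dependence on $\varepsilon$ that holds for all priors.

We then show that, for every fixed $\xi>0$, a randomized protocol achieves
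$$
O\!\left((1+I(X;Y))^{2/3}\,\varepsilon^{-2/3-\xi}\right)
$$
bits, where $X,Y$ are the signals. This answers the $\Omega(1/\varepsilon)$ question in the negative whenever $I(X;Y)\le\varepsilon^{-0.49}$. For unrestricted priors, we do not settle the $\Omega(1/\varepsilon)$ question.

### 1.2 Related Work

Geanakoplos and Polemarchakis (1982) showed that repeatedly announcing posteriors leads to agreement on finite spaces. The communication model and the variance potential that we use are due to Aaronson (2005), whose upper bound is the closest earlier result. He also gave an "attenuated" protocol that outperforms repeated announcements on his example.

Later work has mostly changed the assumptions or the goal. Collina et al. (2025) replace Bayesian rationality by calibration conditions, and Nayebi (2025) considers many agents and many targets. Frongillo et al. (2023) and Kong and Schoenebeck (2023) give conditions under which agreement implies accuracy. Bedaywi et al. (2026) study communication aimed at a common utility and show limitations of the usual agreement protocol for that purpose. We keep the original model and ask only for agreement.

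Several of our tools are classical. The minimax theorem for a ratio of bilinear forms goes back to von Neumann (1945). Selecting a parameter at which a monotone minimax value changes slowly is a discrete relative of the monotonicity trick of Struwe (1988). The fact that public discussion cannot increase the mutual information between the signals underlies the secret-key bounds of Maurer (1993) and Ahlswede and Csiszár (1993). Hadar et al. (2019) bound this loss of information by a strong data processing inequality to prove communication lower bounds, whereas we use it as a budget in an upper bound. We also use the comparison protocol of Nisan (1993).

## 2 Formal Problem Setting

**Notation.** Information is measured in nats. We write $\|Z\|_2=(\mathbb E Z^2)^{1/2}$, $z_+=\max\{z,0\}$ and $\operatorname{sgn}(0)=0$. Throughout, $0<\varepsilon\le1/16$.

**Formal setting.** An instance consists of finite sets $\mathcal X,\mathcal Y$, a prior $p$ on $\mathcal X\times\mathcal Y$, and a target $f:\mathcal X\times\mathcal Y\to[0,1]$, all known to both agents. For $(X,Y)\sim p$, Alice sees $X$ and Bob sees $Y$. A target that depends on a further hidden state can be replaced by its conditional expectation given $(X,Y)$. None of our bounds depends on $|\mathcal X|$ or $|\mathcal Y|$, and computation is unrestricted.

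In a protocol, the transcript so far determines who speaks next or whether the conversation has ended. The speaker sends a bit whose distribution depends on the transcript and on the speaker's signal. The protocol is *deterministic* if all these distributions are point masses. For the final transcript $\Pi$, the agents' predictions are
$$
a=\mathbb E[f\mid X,\Pi],\qquad b=\mathbb E[f\mid Y,\Pi].
$$
The agents *$(\varepsilon,\delta)$-agree* if $\Pr[|a-b|>\varepsilon]\le\delta$. We will mostly bound $\mathbb E|a-b|$.

**Weights.** A *pair of weights* consists of functions $\mu:\mathcal X\to[0,1]$ and $\nu:\mathcal Y\to[0,1]$. Its *mass* is $P(\mu,\nu)=\mathbb E[\mu(X)\nu(Y)]$. If the mass is positive, let $p_{\mu,\nu}$ be the prior proportional to $p(x,y)\mu(x)\nu(y)$. The *mean* and *spread* of the pair are
$$
m(\mu,\nu)=\mathbb E f,\qquad
\operatorname{spr}(\mu,\nu)=\mathbb E\big|\mathbb E[f\mid X]-\mathbb Ef\big|+\mathbb E\big|\mathbb E[f\mid Y]-\mathbb Ef\big|,
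$$
where all expectations are under $p_{\mu,\nu}$.

The *test* of $(\mu,\nu)$ is the two-bit protocol in which Alice sends $1$ with probability $\mu(X)$ and Bob sends $1$ with probability $\nu(Y)$. The transcript $11$ has probability $P(\mu,\nu)$ and posterior $p_{\mu,\nu}$. Given this transcript, the expectation of $|a-b|$ is at most $\operatorname{spr}(\mu,\nu)$.

## 3 General Framework: Short Steps and Zero-Sum Games

We measure the progress made by a protocol with two quantities:
$$
\operatorname{gain}=\operatorname{Var}\big(\mathbb E[f\mid\Pi]\big),\qquad
\operatorname{drop}=I(X;Y)-I(X;Y\mid\Pi).
$$

**Fact 3.1.** *Let $v=\mathbb Ef$. Every protocol satisfies the following.*

1. *If $Z$ is a function of the transcript, then $\mathbb E[(f-v)Z]\le\sqrt{\operatorname{gain}}\,\|Z\|_2$.*
2. *We have $\operatorname{drop}\ge0$. If the protocol begins with a message $U$ from Alice, then $\operatorname{drop}\ge I(U;Y)$.*

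*Proof.* For the first item, replace $f$ by $\mathbb E[f\mid\Pi]$ and apply Cauchy–Schwarz. For the second, $U$ is independent of $Y$ given $X$, so the chain rule gives $I(X;Y\mid U)=I(X;Y)-I(U;Y)$. The same identity, applied to the current posterior and the current speaker, shows that no message increases the conditional mutual information. ∎

Section 3.1 reduces the design of a protocol to the design of a single step. Section 3.2 constructs steps that have a chance of ending in agreement.

### 3.1 Efficient Steps Imply Agreement

An *$\varepsilon$-step of length $\ell\ge1$* is a protocol that sends at most $\ell$ bits, together with a possibly empty set of final transcripts marked "stop", such that
$$
\mathbb E\big[|a-b|\,\mathbf 1_{\rm stop}\big]\le\varepsilon\Pr[{\rm stop}].
$$

**Theorem 3.2.** *Fix $f$ and $\Lambda_1,\Lambda_2,\Lambda_3\ge0$. Suppose that every prior on $\mathcal X\times\mathcal Y$ admits an $\varepsilon$-step whose length satisfies*
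$$
\ell\le\Lambda_1\operatorname{gain}+\Lambda_2\Pr[{\rm stop}]+\Lambda_3\operatorname{drop}.\tag{1}
$$
*Then every prior admits a protocol with $\mathbb E|a-b|\le\varepsilon$ and expected length at most $\Lambda_1/4+\Lambda_2+\Lambda_3 I(X;Y)$. If the steps are deterministic, so is the protocol.*

*Proof.* Run the step for the current posterior, and repeat until a step ends in a stop transcript. Let $\Pi_r$ be the transcript of the first $r$ steps, or the whole transcript if the protocol stopped earlier.

Consider the steps executed among the first $r$. By orthogonality of martingale increments, their expected gains sum to $\operatorname{Var}(\mathbb E[f\mid\Pi_r])\le1/4$. Their expected stopping probabilities sum to the probability of stopping within $r$ steps, which is at most $1$. Their expected drops telescope to $I(X;Y)-I(X;Y\mid\Pi_r)\le I(X;Y)$.

Summing (1) and letting $r\to\infty$ proves the length bound. Since each step has $\ell\ge1$, the protocol stops almost surely. Finally, summing the defining inequality of an $\varepsilon$-step over the executed steps gives $\mathbb E|a-b|\le\varepsilon$. ∎

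### 3.2 Finding Agreement via Zero-Sum Games

We need two observations. The first is von Neumann's minimax theorem for ratios.

**Lemma 3.3.** *Let $\mathcal A,\mathcal B$ be nonempty compact convex sets of weights for Alice and Bob, with $P>0$ on $\mathcal A\times\mathcal B$. There are a value $V$ and optimal strategies $\mu^*\in\mathcal A$, $\nu^*\in\mathcal B$ such that*
$$
m(\mu,\nu^*)\le V\le m(\mu^*,\nu)\qquad\text{for all }\mu\in\mathcal A,\ \nu\in\mathcal B.
$$

*Proof.* The function $g(w)=\max_{\mu}\min_{\nu}\mathbb E[\mu\nu(f-w)]$ is continuous, and $g(0)\ge0\ge g(1)$. Choose $V$ with $g(V)=0$. A saddle point of this bilinear game satisfies $\mathbb E[\mu\nu^*(f-V)]\le0\le\mathbb E[\mu^*\nu(f-V)]$. Divide by the masses. ∎

The second is that an agent whose prediction is spread out can move the mean in either direction.

**Lemma 3.4.** *Let $P(\mu,\nu)>0$ and $s\in\{\pm1\}$. There are weights $\mu/2\le\mu'\le\mu$ and $\nu/2\le\nu'\le\nu$ with*
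$$
s\big(m(\mu',\nu)-m(\mu,\nu')\big)\ge\tfrac14\operatorname{spr}(\mu,\nu).
$$

*Proof.* Replacing $f$ by $1-f$ if necessary, assume $s=1$. Work under $p_{\mu,\nu}$, and write $w=\mathbb Ef$, $a=\mathbb E[f\mid X]$ and $b=\mathbb E[f\mid Y]$. Obtain $\mu'$ by halving $\mu$ where $a<w$. Since $\mathbb E[a-w]=0$,
$$
m(\mu',\nu)-w=\frac{\frac12\mathbb E(w-a)_+}{1-\frac12\Pr[a<w]}\ge\tfrac14\mathbb E|a-w|.
$$
Halving $\nu$ where $b>w$ similarly gives $w-m(\mu,\nu')\ge\frac14\mathbb E|b-w|$. Add the two inequalities. ∎

**Theorem 3.5.** *Let $L\ge1$ be an integer, $v\in\mathbb R$ and $t>0$. Suppose that*
$$
m(\mu,1)\le v+t\quad\text{and}\quad m(1,\nu)\ge v-t
$$
*for all weights $\mu,\nu$ with values in $[2^{-L},1]$. Then some pair has mass at least $2^{-L}$ and spread at most $8t/L$.*

*Proof.* For $j=0,\dots,L$, apply Lemma 3.3 to
$$
\mathcal A_j=[2^{-j},1]^{\mathcal X},\qquad\mathcal B_j=[2^{-(L-j)},1]^{\mathcal Y},
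$$
obtaining $V_j,\mu_j,\nu_j$. We have $V_L\le m(\mu_L,1)\le v+t$ and $V_0\ge m(1,\nu_0)\ge v-t$. Hence $V_{j+1}-V_j\le2t/L$ for some $j<L$.

Take Alice's strategy from game $j$ and Bob's from game $j+1$. The pair $(\mu_j,\nu_{j+1})$ has mass at least $2^{-L}$. Apply Lemma 3.4 to it with $s=1$. The resulting weights satisfy $\mu'\in\mathcal A_{j+1}$ and $\nu'\in\mathcal B_j$, so optimality gives
$$
\tfrac14\operatorname{spr}(\mu_j,\nu_{j+1})\le m(\mu',\nu_{j+1})-m(\mu_j,\nu')\le V_{j+1}-V_j\le\frac{2t}{L}.\qquad∎
$$

The hypothesis concerns only reweightings by a single agent. It places no restriction on how strongly one agent's message can change the other's prediction.

## 4 Applications

### 4.1 Arbitrary Priors

Our main result is the following.

**Theorem 4.1.** *For every instance, there is a deterministic protocol with $\mathbb E|a-b|\le\varepsilon$ and expected length*
$$
O\!\left(\frac{\log\log(1/\varepsilon)}{\varepsilon^2\log^2(1/\varepsilon)}\right),
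$$
*where the implied constant is absolute.*

We sketch the argument here and give the full proof in Appendix A.

*Proof sketch.* Set $L\approx\frac14\log_2(1/\varepsilon)$ and $t\approx\varepsilon L$. Repeatedly delete signals of Alice whose prediction is more than $t$ above the mean, and signals of Bob whose prediction is more than $t$ below it. This is a computation on the prior and involves no communication.

If half of the probability survives, Theorem 3.5 gives a test that ends in agreement with probability $\Omega(\varepsilon^{1/4})$. Otherwise, the target has correlation $\Omega(t)$ with the order in which the two signals were deleted. The agents can compare their deletion times cheaply, and doing so gains $\Omega(t^2/\log\log(1/\varepsilon))$ per bit. A rounding argument removes the randomness from the test, and Theorem 3.2 completes the proof. ∎

**Corollary 4.2.** *For every fixed $\delta\in(0,1)$ and every instance, the agents can $(\varepsilon,\delta)$-agree using a deterministic protocol whose worst-case length is $O_\delta\big(\varepsilon^{-2}\log\log(1/\varepsilon)/\log^2(1/\varepsilon)\big)=o(1/\varepsilon^2)$.*

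*Proof.* Apply Theorem 4.1 with accuracy $\varepsilon\delta/2$, and let $N$ be the expected length. Cut the protocol off after $\lceil2N/\delta\rceil$ bits. By Markov's inequality, a run is cut off with probability at most $\delta/2$, and the uncut protocol has $|a-b|>\varepsilon$ with probability at most $\delta/2$. On runs that are not cut off, the predictions are unchanged. ∎

### 4.2 Priors of Bounded Mutual Information

When the signals do not share too much information, the saving becomes polynomial.

**Theorem 4.3.** *Fix $\xi>0$. For every instance, there is a randomized protocol with $\mathbb E|a-b|\le\varepsilon$ and expected length*
$$
O_\xi\!\left((1+I(X;Y))^{2/3}\,\varepsilon^{-2/3-\xi}\right).
$$

As in Corollary 4.2, the same bound holds in the worst case for $(\varepsilon,\delta)$-agreement with fixed $\delta$. If the signals are conditionally independent given a state with $n$ possible values, then $I(X;Y)\le\ln n$, however long the signals are.

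The proof, in Appendix B, iterates the games of Section 3.2, exchanging the roles of maximizer and minimizer each time. Each iteration contracts a bound on the spread, unless it encounters a pair of weights that witnesses dependence between $X$ and $Y$. The resulting step either has a substantial chance of ending in agreement or consumes mutual information.

## 5 Discussion

The agents do not have to exhaust the variance of the target in increments of $\varepsilon^2$. Whenever they cannot learn about it at a faster rate, there is a short exchange that has a polynomially large chance of ending the conversation.

For unrestricted priors our saving is polylogarithmic, and a polynomial saving remains open. The obstacle is that Theorem 3.5 controls the average deviation of the predictions, while its hypothesis is sensitive to rare large deviations, so it cannot simply be iterated. Theorem 4.3 shows that any instance requiring $\varepsilon^{-2+o(1)}$ bits of a randomized protocol must have mutual information at least $\varepsilon^{-2+o(1)}$. We have not optimized the dependence on $\delta$, which in Corollary 4.2 is worse than in Aaronson's bound.

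## References

- S. Aaronson. The complexity of agreement. *STOC*, 2005. arXiv:cs/0406061.
- R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography, I: Secret sharing. *IEEE Trans. Inf. Theory*, 1993.
- R. J. Aumann. Agreeing to disagree. *Annals of Statistics*, 1976.
- M. Bedaywi, S. Emmons, N. Haghtalab and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
- N. Collina, S. Goel, V. Gupta and A. Roth. Tractable agreement protocols. *STOC*, 2025. arXiv:2411.19791.
- R. Frongillo, E. Neyman and B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023. arXiv:2111.03278.
- J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
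- Y. Kong and G. Schoenebeck. False consensus, information theory, and prediction markets. *ITCS*, 2023.
- U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.
- A. Nayebi. Intrinsic barriers and practical pathways for human-AI alignment: An agreement-based complexity analysis. arXiv:2502.05934, 2025.
- N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.
- M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 1988.
- J. von Neumann. A model of general economic equilibrium. *Review of Economic Studies*, 1945.

## Appendix A. Proof for Arbitrary Priors

Fix a prior $p$ and let $v=\mathbb Ef$. We construct a deterministic step for $p$ that satisfies (1).

### A.1 Deleting extreme signals

**Lemma A.1.** *Let $t,\gamma\in(0,1)$ and $T=\lfloor1/\gamma\rfloor+1$. At least one of the following holds.*

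1. *There are $R\subseteq\mathcal X$ and $C\subseteq\mathcal Y$ with $p(R\times C)\ge1/2$ such that $q=p(\cdot\mid R\times C)$ satisfies, for all weights $\mu,\nu$,*
$$
\mathbb E_q[\mu(f-v-t)]\le2\gamma,\qquad\mathbb E_q[\nu(f-v+t)]\ge-2\gamma.
$$
2. *There are $\tau_A:\mathcal X\to\{1,\dots,T\}$ and $\tau_B:\mathcal Y\to\{1,\dots,T\}$ such that $S=\operatorname{sgn}(\tau_B(Y)-\tau_A(X))$ satisfies $\mathbb E[(f-v)S]\ge t/2$.*

*Proof.* Start with $R=\mathcal X$ and $C=\mathcal Y$. In round $i=1,2,\dots$, define
$$
R^+=\Big\{x\in R:\sum_{y\in C}p(x,y)(f(x,y)-v-t)>0\Big\},
$$
$$
C^-=\Big\{y\in C:\sum_{x\in R}p(x,y)(f(x,y)-v+t)<0\Big\},
$$
and proceed as follows.

- If $p(R^+\times C)\ge\gamma$, call $R^+\times C$ a positive block, set $\tau_A=i$ on $R^+$, and delete $R^+$ from $R$.
- Otherwise, if $p(R\times C^-)\ge\gamma$, call $R\times C^-$ a negative block, set $\tau_B=i$ on $C^-$, and delete $C^-$ from $C$.
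- Otherwise, halt and assign time $T$ to all remaining signals.

The blocks are disjoint and each has probability at least $\gamma$, so there are at most $T-1$ of them. Together with the final $R\times C$, they partition $\mathcal X\times\mathcal Y$.

On a positive block, $S=1$ and the mean of $f-v$ exceeds $t$. On a negative block, $S=-1$ and the mean of $f-v$ is below $-t$. On the final $R\times C$, we have $S=0$. Therefore $\mathbb E[(f-v)S]\ge t(1-p(R\times C))$, which gives item 2 if $p(R\times C)<1/2$.

Otherwise, the halting condition gives $q(X\in R^+)\le2\gamma$. Only signals in $R^+$ contribute positively to $\mathbb E_q[\mu(f-v-t)]$, and the integrand is at most $1$. This proves the first inequality of item 1, and the second is symmetric. ∎

### A.2 Comparing deletion times

We use the following result of Nisan (1993). Two players holding $n$-bit integers, $n\ge2$, can decide whether the first is larger than the second using public coins and $O(\log n)$ bits, with error at most $1/3$ on every input.

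Reducing the error below $t$ would be too expensive for us. The next lemma uses all error levels together instead.

**Lemma A.2.** *Suppose that item 2 of Lemma A.1 holds, with $T\ge16$. Then there is a deterministic protocol of length $\ell\ge1$ with*
$$
\ell\le O\big(t^{-2}\log\log T\big)\cdot\operatorname{gain}.
$$

*Proof.* The value of $S$ is determined by two comparisons. For $j\ge1$, repeat each comparison $O(j)$ times, take majorities, and fix the public coins by averaging over $p$. This gives a deterministic protocol with $O(j\log\log T)$ bits whose transcript determines an output $S_j\in\{-1,0,1\}$ with $\Pr[S_j\ne S]\le16^{-j}$. Set $S_0=0$.

For all $j\ge0$ we have $\|S_j-S\|_2\le2\cdot4^{-j}$, and hence $\|S_{j+1}-S_j\|_2\le3\cdot4^{-j}$. Let $G_j$ be the gain of the protocol that computes both $S_j$ and $S_{j+1}$. By Fact 3.1,
$$
\frac t2\le\mathbb E[(f-v)S]=\sum_{j\ge0}\mathbb E\big[(f-v)(S_{j+1}-S_j)\big]\le3\sum_{j\ge0}4^{-j}\sqrt{G_j}.
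$$
If $\sqrt{G_j}<2^jt/12$ for every $j$, the right-hand side is less than $t/2$. Thus $G_j\ge4^jt^2/144$ for some $j$. The corresponding protocol has length $O((j+1)\log\log T)$, and $j+1\le4^j$. ∎

### A.3 Removing the randomness

Let $h\in(0,1)$. Among the points of positive probability, define the *heavy* sets
$$
H_A=\{(x,y):p(y\mid x)>h^2\},\qquad H_B=\{(x,y):p(x\mid y)>h^2\}.
$$
If heavy points are common, one agent has a chance of identifying the other's signal. If they are rare, weights can be rounded to sets.

**Lemma A.3.** *If $p(H_A)\ge h$ or $p(H_B)\ge h$, there is a deterministic $\varepsilon$-step of length $O(\log(1/(\varepsilon h)))$ with $\Pr[{\rm stop}]\ge h$.*

*Proof.* By symmetry, assume $p(H_B)\ge h$. Call $x$ a candidate for $y$ if $(x,y)\in H_B$. Each $y$ has at most $h^{-2}$ candidates. Let $N=\lceil4/(\varepsilon h^3)\rceil$. By averaging over uniformly random maps, we can fix $\chi:\mathcal X\to\{1,\dots,N\}$ such that
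$$
\Pr\big[\text{some candidate }x'\ne X\text{ for }Y\text{ has }\chi(x')=\chi(X)\big]\le\frac1{h^2N}\le\frac{\varepsilon h}4.
$$
Alice sends $\chi(X)$, and Bob says whether some candidate has this value. If so, he takes the first such candidate $\hat x$ and sends a number $z\in[0,1]$ within $\varepsilon/4$ of $f(\hat x,Y)$. These transcripts are marked stop.

The step stops on all of $H_B$, so $\Pr[{\rm stop}]\ge h$. Moreover,
$$
\mathbb E\big[|f-z|\mathbf 1_{\rm stop}\big]\le\frac\varepsilon4\Pr[{\rm stop}]+\frac{\varepsilon h}4\le\frac\varepsilon2\Pr[{\rm stop}].
$$
Both $z$ and the stop event are determined by the transcript. By conditional Jensen, the same bound therefore holds with $a$ or $b$ in place of $f$. The triangle inequality finishes the proof. ∎

**Lemma A.4.** *Suppose that $p(H_A),p(H_B)<h$. Let $(\mu,\nu)$ have spread at most $\varepsilon/4$ and mass $P\ge16h/\varepsilon$. Then there is a deterministic $\varepsilon$-step of length $2$ with $\Pr[{\rm stop}]\ge P/2$.*

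*Proof.* Let $w=m(\mu,\nu)$ and $A(x,y)=p(x,y)(f(x,y)-w)$. For sets $R\subseteq\mathcal X$ and $C\subseteq\mathcal Y$, define
$$
D(R,C)=\sum_{x\in R}\Big|\sum_{y\in C}A(x,y)\Big|+\sum_{y\in C}\Big|\sum_{x\in R}A(x,y)\Big|.
$$
Consider the test of $(\mathbf 1_R,\mathbf 1_C)$ with the transcript $11$ marked stop. It is deterministic, and $|a-b|\le|a-w|+|b-w|$ gives $\mathbb E[|a-b|\mathbf 1_{\rm stop}]\le D(R,C)$.

Choose $R,C$ at random, including each $x$ with probability $\mu(x)$ and each $y$ with probability $\nu(y)$, all independently. Then $\mathbb E\,p(R\times C)=P$. The rounding error in row $x$ is
$$
Z_x=\sum_yA(x,y)\big(\mathbf 1_C(y)-\nu(y)\big).
$$
Bounding the heavy terms by their absolute values, and the remaining sum by its standard deviation, gives
$$
\mathbb E|Z_x|\le\sum_{y:(x,y)\in H_A}p(x,y)+\Big(\sum_{y:(x,y)\notin H_A}p(x,y)^2\Big)^{1/2}
\le\sum_{y:(x,y)\in H_A}p(x,y)+h\Pr[X=x].
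$$
Thus $\sum_x\mathbb E|Z_x|\le2h$, and the same holds for columns. It follows that
$$
\mathbb E\,D(R,C)\le P\cdot\operatorname{spr}(\mu,\nu)+4h\le\varepsilon P/2.
$$
Hence some outcome satisfies $p(R\times C)-D(R,C)/\varepsilon\ge P/2$. For this outcome, $p(R\times C)\ge P/2$ and $D(R,C)\le\varepsilon\,p(R\times C)$, as required. ∎

### A.4 Completing the proof of Theorem 4.1

Set
$$
L=\Big\lfloor\tfrac14\log_2\tfrac1\varepsilon\Big\rfloor\ge1,\qquad t=\frac{\varepsilon L}{64},\qquad\gamma=t\,2^{-L-1},\qquad h=\frac{\varepsilon^{5/4}}{32}.
$$
Then $16\le T\le\varepsilon^{-O(1)}$. Apply Lemma A.1.

If item 2 holds, take the protocol of Lemma A.2 and mark no transcript stop. This is an $\varepsilon$-step with $\ell\le O(t^{-2}\log\log(1/\varepsilon))\operatorname{gain}$.

If item 1 holds, then under $q$, all weights with values in $[2^{-L},1]$ satisfy
$$
m(\mu,1)\le v+t+2\gamma\,2^L=v+2t,\qquad m(1,\nu)\ge v-2t.
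$$
Theorem 3.5 gives a pair with mass at least $2^{-L}$ under $q$ and spread at most $16t/L=\varepsilon/4$. Multiply these weights by $\mathbf 1_R$ and $\mathbf 1_C$. Under $p$, the new pair has the same spread, and its mass is at least
$$
2^{-L-1}\ge\varepsilon^{1/4}/2=16h/\varepsilon.
$$
One of Lemmas A.3 and A.4 now applies. Either gives a deterministic $\varepsilon$-step of length $O(\log(1/\varepsilon))$ with $\Pr[{\rm stop}]\ge h$.

Every prior therefore admits a deterministic step satisfying (1) with
$$
\Lambda_1=O\!\left(\frac{\log\log(1/\varepsilon)}{\varepsilon^2\log^2(1/\varepsilon)}\right),\qquad
\Lambda_2=O\big(\varepsilon^{-5/4}\log(1/\varepsilon)\big),\qquad\Lambda_3=0.
$$
The bound on $\Lambda_1$ dominates, and Theorem 3.2 gives the result. ∎

## Appendix B. Proof for Priors of Bounded Mutual Information

All implied constants in this appendix may depend on $\xi$. Let $c=1/(1+\xi/2)<1$. Choose $k\ge1$ large and $\eta\in(0,1/2)$ small so that, with $\rho=\frac{1-\eta}{1+\eta}$,
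$$
\vartheta:=\frac{c}{\rho\,(1-e^{-ck})}<1.
$$

Fix a prior, and write $|\mu|=\mathbb E\mu(X)$ and $|\nu|=\mathbb E\nu(Y)$. We consider only weights for which these are positive. Write $\mu'\sqsubseteq\mu$ if $0\le\mu'\le\mu$ and $|\mu'|\ge e^{-k}|\mu|$, and likewise for Bob.

Call a pair *dependent* if
$$
\big|P(\mu,\nu)-|\mu||\nu|\big|>\eta|\mu||\nu|.
$$
Call it *clean* if no pair $(\mu',\nu')$ with $\mu'\sqsubseteq\mu$ and $\nu'\sqsubseteq\nu$ is dependent. For a clean pair and $s\in\{\pm1\}$, define
$$
\operatorname{gap}_s(\mu,\nu)=\max_{\mu'\sqsubseteq\mu,\ \nu'\sqsubseteq\nu}s\big(m(\mu',\nu)-m(\mu,\nu')\big),
\qquad\operatorname{gap}=\min\{\operatorname{gap}_{+1},\operatorname{gap}_{-1}\}.
$$
Cleanness ensures that all the masses here are positive. Since $e^{-k}\le1/2$, Lemma 3.4 gives
$$
\operatorname{spr}(\mu,\nu)\le4\operatorname{gap}(\mu,\nu).\tag{2}
$$

### B.1 Contracting the gap

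**Lemma B.1.** *If $(\mu,\nu)$ is clean, there are $\alpha\sqsubseteq\mu$ and $\beta\sqsubseteq\nu$ such that either $(\alpha,\beta)$ is not clean, or*
$$
\operatorname{gap}(\alpha,\beta)\le\vartheta\left(\frac{|\beta|}{|\nu|}\right)^{c}\operatorname{gap}(\mu,\nu).\tag{3}
$$

*Proof.* We may assume that every such $(\alpha,\beta)$ is clean. Replacing $f$ by $1-f$ if necessary, assume also that $G:=\operatorname{gap}(\mu,\nu)=\operatorname{gap}_{+1}(\mu,\nu)$.

Choose an integer $n$ with $\Delta:=k/n\le e^{-k}$. For $j=0,\dots,n$, apply Lemma 3.3 to
$$
\mathcal A_j=\{0\le\alpha\le\mu:\ |\alpha|=e^{-j\Delta}|\mu|\},\qquad
\mathcal B_j=\{0\le\beta\le\nu:\ |\beta|=e^{-(n-j)\Delta}|\nu|\},
$$
obtaining $V_j,\alpha_j,\beta_j$. Since $\mu\in\mathcal A_0$ and $\nu\in\mathcal B_n$,
$$
V_n-V_0\le m(\alpha_n,\nu)-m(\mu,\beta_0)\le G.\tag{4}
$$

Fix $j<n$, and write $\alpha=\alpha_j$, $\beta=\beta_{j+1}$ and $w=m(\alpha,\beta)$. Let $\alpha'\sqsubseteq\alpha$ minimize $m(\alpha',\beta)$, so that $m(\alpha',\beta)\le w$. Choose $\lambda$ with $\lambda|\alpha'|=(1-e^{-\Delta})|\alpha|$. We have $\lambda\le1$, because $1-e^{-\Delta}\le e^{-k}$. Hence $\alpha-\lambda\alpha'\in\mathcal A_{j+1}$. Using $\mathbb E[\alpha\beta(f-w)]=0$, we get
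$$
V_{j+1}-w\ge m(\alpha-\lambda\alpha',\beta)-w
=\frac{\lambda P(\alpha',\beta)}{P(\alpha-\lambda\alpha',\beta)}\big(w-m(\alpha',\beta)\big).
$$
Neither pair in the fraction is dependent, so the fraction is at least $\rho(e^{\Delta}-1)\ge\rho\Delta$.

Similarly, let $\beta'\sqsubseteq\beta$ maximize $m(\alpha,\beta')$. Subtracting a multiple of $\beta'$ from $\beta$ gives a member of $\mathcal B_j$, and
$$
w-V_j\ge\rho\Delta\big(m(\alpha,\beta')-w\big).
$$
Adding the two bounds yields
$$
V_{j+1}-V_j\ge\rho\Delta\operatorname{gap}_{-1}(\alpha_j,\beta_{j+1})\ge\rho\Delta\operatorname{gap}(\alpha_j,\beta_{j+1}).
$$

Now $|\beta_{j+1}|/|\nu|=e^{-(n-j-1)\Delta}$. If (3) failed for all $n$ pairs $(\alpha_j,\beta_{j+1})$, we would have
$$
V_n-V_0>\rho\vartheta G\sum_{i=0}^{n-1}\Delta e^{-ci\Delta}\ge\rho\vartheta G\int_0^ke^{-cu}\,du=G,
$$
contradicting (4). ∎

### B.2 Iterating the contraction

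For $t\in[\varepsilon,1]$, set $\kappa=e^{-2k}(\varepsilon/4t)^{1/c}$.

**Lemma B.2.** *Suppose that every test has gain less than $e^{-k}t^2/16$. Then for every weight $\mu_0$ with $|\mu_0|\ge1/2$, there is a pair with*
$$
\mu\le\mu_0,\qquad|\mu|\ge\varepsilon^{O(1)},\qquad|\nu|\ge\kappa
$$
*that is dependent or has spread at most $\varepsilon$.*

*Proof.* If $(\mu_0,1)$ is not clean, a dependent pair witnessing this suffices. Otherwise, every pair in the definition of its gap has mass at least $(1-\eta)e^{-k}/2\ge e^{-k}/4$. The test of a pair of mass $P$ and mean $m$ has gain at least $P(m-\mathbb Ef)^2$. So all these means are within $t/2$ of $\mathbb Ef$, and $\operatorname{gap}(\mu_0,1)\le t$.

Starting from $(\mu_0,1)$, apply Lemma B.1 as long as the current pair is clean and has gap greater than $\varepsilon/4$. After $r$ applications, a clean current pair satisfies
$$
\operatorname{gap}(\mu,\nu)\le\vartheta^r|\nu|^c\,t.
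$$
Thus the lemma is applied $O(\log(1/\varepsilon))$ times, and only to pairs with $|\nu|\ge(\varepsilon/4t)^{1/c}$.

If the final pair is clean, its spread is at most $\varepsilon$ by (2). Otherwise, replace it by a dependent pair witnessing that it is not clean. The last application and this replacement each reduce $|\nu|$ by a factor of at most $e^k$, so $|\nu|\ge\kappa$. Likewise, $|\mu|\ge\frac12e^{-O(k\log(1/\varepsilon))}=\varepsilon^{O(1)}$. ∎

### B.3 Completing the proof of Theorem 4.3

If some test has gain at least $e^{-k}t^2/16$, use it as a step with no stop transcripts. It satisfies $\ell\le O(t^{-2})\operatorname{gain}$.

Otherwise, construct pairs $(\mu_i,\nu_i)$ by repeatedly applying Lemma B.2 with $\mu_0=1-\sum_{1\le i'<i}\mu_{i'}$, until $\sum_i|\mu_i|>1/2$. There are at most $\varepsilon^{-O(1)}$ pairs, and $\sum_i\mu_i\le1$ pointwise. The step is as follows.

1. Alice sends $U=i$ with probability $\mu_i(X)$, and $U=0$ with the remaining probability.
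2. If $U=i\ne0$, Bob sends $1$ with probability $\nu_i(Y)$, and $0$ otherwise.
3. The transcript $(i,1)$ is marked stop if $(\mu_i,\nu_i)$ is not dependent.

The posterior at $(i,1)$ is $p_{\mu_i,\nu_i}$, so this is an $\varepsilon$-step of length $O(\log(1/\varepsilon))$. Each pair that is not dependent contributes at least $\kappa|\mu_i|/2$ to $\Pr[{\rm stop}]$.

For a dependent pair, put $u=\mathbb E[\nu_i(Y)\mid U=i]$ and $u_0=|\nu_i|$, so that $|u-u_0|>\eta u_0$. The data processing inequality and the standard lower bound on binary relative entropy give
$$
D_{\rm KL}\big(p_{Y\mid U=i}\,\|\,p_Y\big)\ge D_{\rm KL}\big({\rm Ber}(u)\,\|\,{\rm Ber}(u_0)\big)
\ge\frac{(u-u_0)^2}{2\max\{u,u_0\}}\ge\frac{\eta^2\kappa}{4}.
$$
This pair therefore contributes at least $\eta^2\kappa|\mu_i|/4$ to $I(U;Y)$. By Fact 3.1 and $\sum_i|\mu_i|>1/2$,
$$
\Pr[{\rm stop}]+\operatorname{drop}\ge\eta^2\kappa/8.
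$$

We have shown that every prior admits a step satisfying (1) with $\Lambda_1=O(t^{-2})$ and $\Lambda_2=\Lambda_3=O(\kappa^{-1}\log(1/\varepsilon))$. Let $I$ be the mutual information under the original prior. Theorem 3.2 gives expected length
$$
O\!\left(t^{-2}+(1+I)\,(t/\varepsilon)^{1+\xi/2}\log(1/\varepsilon)\right).\tag{5}
$$

If $1+I>\varepsilon^{-2}$, the claimed bound already follows from Theorem 4.1. Otherwise, take $t=(\varepsilon/(1+I))^{1/3}\in[\varepsilon,1]$. Then
$$
t^{-2}=(1+I)\,t/\varepsilon=\big((1+I)/\varepsilon\big)^{2/3},
\qquad(t/\varepsilon)^{\xi/2}\log(1/\varepsilon)=O(\varepsilon^{-\xi}).
$$
Substituting into (5) proves the theorem. ∎
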